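\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\Ls}{L^\sharp}
\newcommand{\bd}{\blacklozenge}

\begin{document}

\title{Higman and Boone--Higman theorems\\ for normal modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a normal modal logic with finitely many modalities is recursively enumerable iff it is a fragment of a finitely axiomatizable normal logic. A consistent such logic is decidable iff it is a fragment of a finitely axiomatizable normal logic that is Post complete, that is, maximal among consistent normal logics. Two additional normal modalities always suffice. One is enough in the first result for unimodal logics, and in the second for logics having a finite frame in which some point sees another point. As an application, in every finite signature with at least two modalities the basic strictly positive logic $\Kp$ has infinitely many finitely axiomatizable maximal modal companions.
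\end{abstract}

Beklemishev \cite{Bek} showed that a word rewriting system can be read as a strictly positive logic whose modalities are the letters of the alphabet. On this reading axioms play the part of defining relations, and an unsolvable word problem gives an undecidable finitely axiomatizable logic. In the present paper we carry over to modal logic the embedding theorems that lie behind the unsolvability of word problems.

By Higman's theorem \cite{Hig}, a finitely generated group is recursively presented iff it embeds in a finitely presented group; Murskii \cite{Mur} proved the same for semigroups. The Boone--Higman conjecture, which grew out of \cite{BH} and whose proof was recently announced in \cite{OAI}, says that the word problem of such a group is solvable iff it embeds in a finitely presented simple group. We prove the counterparts of both statements for normal modal logics. Subgroups become fragments and simplicity becomes Post completeness. Thus, decidability of a modal logic can be defined without mentioning algorithms.

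The proof builds, from a finite rewriting system, an interpreter for modal formulas inside a modal logic. There are two difficulties. The interpreter does not distribute over disjunction, yet it has to be made of normal modalities without loss of decidability. Also, Post completeness concerns all formulas, including those that speak about the interpreter.

We then return to strictly positive logics. Problem~3 of \cite{Bek} points out the lack of examples of maximal modal companions other than the least ones. We obtain finitely axiomatizable examples for $\Kp$ with two or more modalities.

\section{Fragments of normal modal logics}

A \emph{logic} is a normal modal logic whose \emph{signature} is a finite set of diamond modalities. (Some auxiliary logics in Section~\ref{s:log} have infinite signatures.) We pass freely between a logic $\Lambda$ and the modal algebras validating it, called \emph{$\Lambda$-algebras}, and write $\phi=\psi$ and $\phi\le\psi$ for $\phi\leftrightarrow\psi$ and $\phi\to\psi$. A formula is \emph{closed} if it has no variables. A \emph{diamond} is any term $f(x)$ satisfying $f\bot=\bot$ and $f(x\lor y)=fx\lor fy$; its dual $\neg f\neg$ is denoted $\bar f$. A propositional constant $c$ is counted as the modality $x\mapsto c\land x$.

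A logic $L$ is a \emph{fragment} of $\Lambda$, and $\Lambda$ is \emph{conservative} over $L$, if $L$ consists of the theorems of $\Lambda$ in the signature of $L$. A consistent logic is \emph{Post complete} if it has no consistent proper normal extension in the same signature.

\begin{theorem}\label{hig}
A logic is recursively enumerable iff it is a fragment of a finitely axiomatizable logic. Two additional modalities suffice, and for a unimodal logic one suffices.
\end{theorem}

\begin{theorem}\label{bh}
A consistent logic $L$ is decidable iff it is a fragment of a finitely axiomatizable Post complete logic. Two additional modalities suffice. One suffices if $L$ has a finite Kripke frame in which some point sees another point.
\end{theorem}

By Makinson's theorem \cite{Mak}, every consistent unimodal logic is contained in one of the two logics given by $\Diamond x=x$ and $\Diamond x=\bot$, so these are the only Post complete unimodal logics. In contrast, by Theorem~\ref{bh} each of $\bK$, $\mathbf{K4}$, $\mathbf{S4}$, $\mathbf{S5}$, $\mathbf{GL}$ is a fragment of a finitely axiomatizable Post complete bimodal logic.

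The `if' parts are standard. A finitely axiomatizable $\Lambda$ is recursively enumerable (r.e.). If it is also Post complete, then $\phi\notin\Lambda$ iff $\Lambda+\phi$ proves $\bot$, so $\Lambda$ is decidable. Both properties pass to fragments. The `only if' parts occupy Sections \ref{s:mon}--\ref{s:num}. The inconsistent case of Theorem~\ref{hig} is trivial, so we fix a consistent logic $L$ in a signature $\Sigma$.

A logic has \emph{pairing} if it has modalities $\pi_0,\pi_1,\kappa_0,\kappa_1$ such that the $\pi_i$ are Boolean endomorphisms and $x\mapsto(\pi_0x,\pi_1x)$ is a bijection with inverse $(x,y)\mapsto\kappa_0x\lor\kappa_1y$. This is expressed by finitely many axioms.

\begin{lemma}\label{pair}
$L$ is a fragment of a logic $\Ls$ with pairing in which $\pi_0,\pi_1$ commute with the modalities of $\Sigma$. If $L$ is r.e.\ or decidable, then so is $\Ls$.
\end{lemma}

\begin{proof}
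For an $L$-algebra $A$, consider the algebra of all functions from $\{0,1\}^\omega$ to $A$. Put $(\pi_ix)(z)=x(iz)$ and $(\kappa_ix)(iz)=x(z)$, and let $\kappa_ix$ be $\bot$ on the sequences not beginning with $i$. Let $\Ls$ be the logic of all these algebras.

Suppose $\phi$ has $n$ occurrences of $\kappa_0,\kappa_1$ and $u\in\{0,1\}^n$. The value of $\phi$ at $uz$ is given by a $\Sigma$-formula $\phi_u$, computable from $\phi$ and $u$, in the values $x(vz)$, where $x$ is a variable and $v$ a finite word. For $z=10^\omega$ the points $vz$ are distinct. Hence $\phi\in\Ls$ iff all $\phi_u$ are in $L$.
\end{proof}

The signature of $\Ls$ is denoted $\Delta$.

\section{Monotone operators and their supports}\label{s:mon}

A diamond $\nu$ \emph{supports} a term $\mu(x)$ if $\mu$ is monotone and
\[ \mu(x)\land\bar\nu y\le\mu(x\land y). \]
Informally, $\mu(x)$ only depends on the values of $x$ at $\nu$-successors. We shall represent such a pair by three modalities $S,T,W$. Write $Ex$ for $S\bar Tx$ and consider, for $n\ge1$, the axioms
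\[
S(\bar Tx\land Ty_1\land\dots\land Ty_n)=Ex\land W(x\land y_1)\land\dots\land W(x\land y_n). \tag{$F_n$}
\]
One may think of the $S$-successors of a point as all its neighbourhoods that consist of $W$-successors, and of $T$ as leading from a neighbourhood to its elements. By $(F_1)$ we have $S(\bar Tx\land T\neg y)\le W\neg y$, whence $W$ supports $E$.

\begin{lemma}\label{factor}
Let $\Lambda'$ be obtained from a logic $\Lambda$ by adding new modalities $S,T,W$, all the axioms $(F_n)$, and either nothing else (the \emph{free case}) or the axioms $Ex=\mu(x)$ and $Wx=\nu x$, where $\nu$ supports $\mu$ in $\Lambda$ (the \emph{defined case}). Then $\Lambda'$ is conservative over $\Lambda$. If $\Lambda$ is decidable, then so is $\Lambda'$, uniformly in $\mu$, $\nu$ and a decision procedure for $\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ is consistent. Let $F$ be its Lindenbaum algebra over the variables $p_0,p_1,\dots$ and countably many \emph{spare} variables. We define $S,T,W$ on $F$ itself in such a way that
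\begin{enumerate}
\item[(a)] $F$ becomes a $\Lambda'$-algebra;
\item[(b)] every assignment of the $p_i$ in a $\Lambda'$-algebra $B$ extends to a homomorphism $F\to B$ of $\Lambda'$-algebras.
\end{enumerate}
Then a formula in the $p_i$ belongs to $\Lambda'$ iff its value in $F$ is $\top$. The construction will be effective relative to $\Lambda$, so both claims follow.

We use L\"owenheim's formula for solving Boolean equations. Write a finite system of Boolean equations with coefficients in $F$ as $\sigma(\vec y)=\top$, and let $\vec b$ be a solution. For spare variables $\vec q$ not used so far, the elements
\[ y_i=(\sigma(\vec q)\land q_i)\lor(\neg\sigma(\vec q)\land b_i) \]
form a solution, which we call \emph{generic}. If a homomorphism sends $\vec q$ to a solution of the image of the system, then it sends $\vec y$ to the same solution.

At each stage we have a finite Boolean subalgebra $C$ of $F$ and maps $E,W,T\colon C\to F$ and $S\colon D\to F$, where $D$ is the Boolean subalgebra generated by $C\cup T(C)$. For the moment $E$ is a separate map. For a set $U$ of atoms of $C$ put
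\[
\nabla U=\bigwedge_{\alpha\in U}T\alpha\land\bigwedge_{\alpha\notin U}\neg T\alpha,\qquad
\rho(U)=E\Bigl(\bigvee U\Bigr)\land\bigwedge_{\alpha\in U}W\alpha .
\]
We require that $W,T,S$ preserve finite joins (including $\bot$), that $W$ support $E$ on $C$, that $E=\mu$ and $W=\nu$ on $C$ in the defined case, and that
\begin{equation}\label{nabla}
S(\nabla U)=\rho(U)\quad\text{for all }U.
\end{equation}
For $x\in C$ and an ultrafilter $\mathfrak u$ of $F$ we then have
\begin{equation}\label{ultra}
Ex\in\mathfrak u\ \Longrightarrow\ \rho(\{\alpha\le x: W\alpha\in\mathfrak u\})\in\mathfrak u.
\end{equation}
This is the support inequality with $y$ the join of all atoms $\alpha$ such that $W\alpha\in\mathfrak u$.

We start with $C=\{\bot,\top\}$. In the free case $E$ and $W$ are a generic solution of the requirements on them; the constant value $\bot$ is a particular solution. We let $T\top$ be a new spare variable and define $S$ by (\ref{nabla}). To pass to the next stage, let $C'$ be generated by $C$ and the next element in an enumeration of $F$. For $x\in C'$ let $x^+$ be the least element of $C$ above $x$. A set $U'$ of atoms of $C'$ \emph{covers} $U$ if $U=\{\alpha^+:\alpha\in U'\}$. We extend the maps in three steps.

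\emph{Step 1.} In the defined case $E$ and $W$ are given. In the free case we take a generic solution of the requirements that they extend the old maps, that $W$ preserve finite joins, and that $W$ support $E$ on $C'$. A particular solution is $x\mapsto E(x^+)$, $x\mapsto W(x^+)$. Indeed, if $y^-$ is the greatest element of $C$ below $y$, then $E(x^+)\land\bar W(y^-)\le E(x^+\land y^-)$ and $x^+\land y^-\le(x\land y)^+$. Now (\ref{ultra}) also holds for $C'$. Together with monotonicity it yields
\begin{equation}\label{cover}
\rho(U)=\bigvee\{\rho(U'): U'\text{ covers }U\}.
\end{equation}

\emph{Step 2.} We take a generic extension of $T$ to $C'$ preserving finite joins; a particular one is $x\mapsto T(x^+)$. We claim that
\begin{equation}\label{split}
\gamma\land\nabla U'\ne\bot\quad\text{whenever $\gamma\le\nabla U$ is an atom of $D$ and $U'$ covers $U$.}
\end{equation}
Send an atom $\alpha$ of $C'$ to $T(\alpha^+)$ if $\alpha\in U'$, and to $T(\alpha^+)\land\neg\gamma$ otherwise. This is another extension of $T$, because $U'$ covers $U$ and $\gamma\le\neg T\beta$ for the atoms $\beta\notin U$ of $C$. Substitute it for the new spare variables. The resulting endomorphism of $F$ maps $\gamma\land\nabla U'$ to $\gamma$, which proves (\ref{split}).

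\emph{Step 3.} We take a generic extension of $S$ to $D'$ preserving finite joins and satisfying (\ref{nabla}) for $C'$. To see that one exists, notice that every atom $\gamma'$ of $D'$ lies below a unique atom $\gamma$ of $D$ and a unique $\nabla U'$, and that $U'$ covers the set $U$ for which $\gamma\le\nabla U$. Send $\gamma'$ to $S\gamma\land\rho(U')$. By (\ref{split}) and (\ref{cover}), the join of these values over all $\gamma'\le\gamma$ is $S\gamma\land\rho(U)=S\gamma$. By (\ref{split}), their join over all $\gamma'\le\nabla U'$ is $S(\nabla U)\land\rho(U')=\rho(U')$, as required.

In the limit the four maps are defined on all of $F$. Let $n\ge0$ and $x,y_1,\dots,y_n\in C$. The element $\bar Tx\land\bigwedge_iTy_i$ is the join of those $\nabla U$ for which $\bigvee U\le x$ and $U$ contains an atom below each $y_i$. Its image under $S$ is the join of the corresponding $\rho(U)$. This join equals $Ex\land\bigwedge_iW(x\land y_i)$: one inequality is monotonicity, and the other follows from (\ref{ultra}). For $n=0$ we obtain $E=S\bar T$, and for $n\ge1$ we obtain $(F_n)$. This proves (a).

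For (b), we assign values to the spare variables in the order of their appearance. Those introduced by a generic solution receive the actual values of $E,W,T$ or $S$ in $B$ at the images of the arguments concerned. The others receive arbitrary values. By induction, the actual values solve the image of each system, since all our requirements hold in $B$. In particular, (\ref{nabla}) is an instance of $(F_{|U|})$, or the definition of $E\bot$ if $U$ is empty. Hence the resulting homomorphism preserves $S,T,W$.
\end{proof}

A \emph{positive term} is built from one variable $x$ and $\top,\bot$ using $\land$, $\lor$, modalities and their duals. Define the diamond $t^\circ$ by
\[
x^\circ=x,\quad \top^\circ=\bot^\circ=\bot,\quad (t\land t')^\circ=(t\lor t')^\circ=t^\circ\lor t'^\circ,\quad (ft)^\circ=(\bar ft)^\circ=ft^\circ .
\]
Each of these clauses turns supports of the immediate subterms into a support of the whole term. So $t^\circ$ supports $t$.

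\begin{lemma}\label{pos}
For every formula $\phi$ one can compute positive terms $t_1,t_2$ such that, in every algebra with pairing, $t_1^\circ=t_2^\circ$ is valid, and $\phi$ is valid iff $t_1=t_2$ is.
\end{lemma}

\begin{proof}
Write $\phi$ as $\beta(\vec x,\neg\vec x)$, where $\beta(\vec x,\vec y)$ is built like a positive term but from several variables. Let $\nu=\beta(x,\dots,x)^\circ$. By induction on $\beta$,
\[ \beta(\vec x,\vec y)\land\bar\nu z\le\beta(\vec x\land z,\vec y\land z). \]
Put $\gamma=\bigwedge_i(x_i\lor y_i)$ and $\alpha=\bar\nu\gamma$, written without negation. If $\phi$ is valid, then $\alpha\le\beta(\vec x\land\gamma,\neg\vec x\land\gamma)\le\beta(\vec x,\vec y)$. Conversely, $\alpha\le\beta$ gives $\phi$ on putting $\vec y=\neg\vec x$. Replace the variables by distinct terms $\pi_1\pi_0^ix$, which take arbitrary values independently. Finally, let $t_1=\alpha\land\beta$ and $t_2=\alpha\lor(\alpha\land\beta)$.
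\end{proof}

\section{Prefix rewriting systems}

Let $\Gamma$ be a finite alphabet containing $0,1,\#$ and a letter $\star$ called the \emph{wall}. Let $V=(\Gamma^*)^k$ be the monoid of $k$-tuples of words, with unit $\varepsilon$. We regard the components as stacks, with the top on the left, and write $|v|$ for the total length. A tuple is \emph{wall-free} if it does not contain $\star$. Two tuples are \emph{incompatible} if they are not both prefixes of a single tuple.

Let $X$ be the set of $k$-tuples of infinite words having only finitely many letters other than $\star$. The monoid $V$ acts on $X$ by concatenation. For $s\in X$, let $|s|$ be the total length after deleting the trailing walls. Then $|vs|\le|v|+|s|$, with equality if $v$ is wall-free.

The \emph{indexed language} has the modalities of $\Delta$ and modalities $S[v]$, $T[v]$, $W[v]$, $N[v]$ for $v\in V$. We write $E[v]x$ for $S[v]\neg T[v]\neg x$. For $s$ in $V$ or $X$, the \emph{translate} $\phi[s]$ is obtained from $\phi$ by replacing every index $v$ by $vs$.

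A \emph{rule} has a wall-free \emph{head} $\ell\in V$ and is of one of two kinds.
\begin{itemize}
\item A \emph{silent} rule is $\ell\mapsto r$, where $r\in V$. Its equations are $O[\ell]x=O[r]x$ for $O=S,T,W,N$.
\item An \emph{output} rule is $\ell\mapsto\tau$, where $\tau$ is one of
\[ x,\quad\top,\quad\bot,\quad\hat r\land\hat r',\quad\hat r\lor\hat r',\quad f\hat r,\quad\bar f\hat r, \]
with $r,r'\in V$ and $f\in\Delta\cup\{S[r'],T[r'],W[r']\}$. Its equations are $E[\ell]x=\tau$ and $W[\ell]x=\tau^\circ$, where $\hat r$ is read as $E[r]x$ and $\hat r^\circ$ as $W[r]x$.
\end{itemize}
A \emph{system} is a finite set of rules with pairwise incompatible heads in which always $|r|,|r'|<|\ell|$. A silent rule rewrites $\ell s$ to $rs$, for $s$ in $V$ or $X$, and $\tto$ denotes rewriting in any number of such steps. An element of $V$ or $X$ is \emph{normal} if no silent head is a prefix of it, and \emph{terminal} if no head at all is. Every element has a unique normal form.

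An \emph{item} is a quadruple $(t_1,t_2,v,t_4)$, where $v\in V$ and the $t_j$ are positive terms of the indexed language without $N$. A \emph{program} enumerates (`prints') a set of binary words.

\begin{lemma}\label{machine}
There are $\Gamma$, $k$, a system, and an effective coding of items by binary words with the following property. From any program $\Pi$ and any $n\ge0$ one can compute $u_n\in V$ and wall-free $c_n^1,\dots,c_n^4\in V$ such that:
\begin{enumerate}
\item[(i)] The tuples $c_n^j$, for all $n$ and $j$, are pairwise incompatible, and $|c_n^j|\ge n$. These tuples and all heads have nonempty first components.
\item[(ii)] $c_0^ju_n\tto c_n^j$. For $s$ in $V$ or $X$, either all four elements $c_n^js$ are terminal or none of them is normal.
\end{enumerate}
Say that $u\in V$ \emph{delivers} $(t_1,t_2,v,t_4)$ if $c_0^3u\tto v$ and the translates of the equations of the rules imply $E[c_0^ju]x=t_j$ and $W[c_0^ju]x=t_j^\circ$ for $j=1,2,4$. If $\Pi$ prints only codes of items, then also:
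\begin{enumerate}
\item[(iii)] Every printed item is delivered by some $u$.
\item[(iv)] Every $s\in X$ has the form $u_ns'$ with all $c_n^js'$ terminal, or the form $us'$ where $u$ delivers a printed item.
\end{enumerate}
\end{lemma}

\begin{proof}
There are seven stacks: \emph{control} (the first one), \emph{fuel}, \emph{clock}, \emph{code}, \emph{counter}, and two work stacks. The top letter of the control stack is the state. In $c_0^j$ the control stack holds an initial state recording $j$, and the fuel stack is empty. Each of the other stacks holds the marker $\#$, and on one work stack $\Pi$ is written above the marker. The rules depend on a large number $K$, but the set of states, and hence $\Gamma$, does not.

\emph{Enumeration.} Take a deterministic universal machine that runs $\Pi$ on the work stacks, never halts, never removes a marker, and never writes $\#$ or $\star$. Whenever $\Pi$ prints a word, the machine copies it to the code stack, passes through a state \emph{ready}, erases the word and resumes. Each instruction becomes a silent rule which, in addition, preserves $j$, removes $0^K$ from the fuel stack and pushes $1$ on the clock. For large $K$ these rules reduce length. Let $u_n$ consist of the fuel $0^{Kn}$ alone, and let $c_n^j$ be the result of $n$ steps from $c_0^ju_n$. Its clock is $1^n\#$, which gives (i).

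In the state \emph{ready} one more silent rule is available. It removes $1^K$ from the fuel stack, pushes $1^{j-1}$ on the counter and enters a state \emph{read}. Whether a rule applies to $c_n^js$ depends only on $n$ and the fuel in $s$, which gives (ii).

\emph{Coding.} An item is written as four terms in Polish notation. There are tokens for $x$, $\top$, $\bot$, $\land$, $\lor$, and for the members of $\Delta\cup\{S,T,W\}$ and their duals. A token for $S$, $T$, $W$ or a dual of these is followed by its index. An index is written using one token for each pair (stack, letter) and delimiter tokens, in the order needed by the loading routine below. All index tokens count as unary. The third component $v$ is written as a unary token \emph{load}, followed by the index $v$ and $\top$. Tokens are represented by distinct binary words of length $K$, and in the code each token is repeated three times.

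\emph{Reading.} Every rule for the state \emph{read} removes one tripled token. If the counter has $1$ on top, the rule is silent and changes the number of $1$'s on the counter by the arity of the token minus one. Thus a counter $1^i\#$ causes $i$ terms to be skipped. Suppose the counter has $\#$ on top, and let $r$ be the head with the token removed.
\begin{itemize}
\item For $x,\top,\bot$, the rule outputs this symbol. For $f$ or $\bar f$ with $f\in\Delta$, it outputs $f\hat r$ or $\bar f\hat r$.
\item For $\land$ and $\lor$, it outputs $\hat r\land\hat r'$ or $\hat r\lor\hat r'$, where $r'$ is $r$ with $1$ pushed on the counter.
\item For $O\in\{S,T,W\}$, it outputs $O[r']\hat r$, where $r'$ is $r$ with the state changed to \emph{load}. The duals are treated in the same way.
\item Index tokens are removed silently. The token \emph{load} silently changes the state to \emph{load}.
\end{itemize}

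\emph{Loading.} From the state \emph{load}, silent rules do the following.
\begin{enumerate}
\item Move the index from the code stack to the counter, writing each token only twice.
\item Erase the clock, code and work stacks, letter by letter, down to and including their markers.
\item Consume the tokens concerning the stacks other than the counter, and push the letters they name. On the control stack these go beneath the state.
\item Move the rest of the index to the code stack, above a delimiter, writing each token only once. Erase the marker of the counter.
\item Consume these tokens and push the letters they name on the counter. Erase the delimiter together with the state.
\end{enumerate}
Every step reduces length. The loaded letters are never inspected, so the heads are wall-free. The total effect is to replace all the data of the machine by the tuple that the index denotes.

Suppose $c_n^j$ is in the state \emph{ready} with the code of an item on the code stack. Induction on terms shows that the fuel $0^{Kn}1^K$ delivers this item, which gives (iii). For $s\in X$, the enumeration started at $c_0^js$ cannot go on forever, since it reduces length. It either reaches a terminal $c_n^js'$ or enters the state \emph{read}, which gives (iv).
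\end{proof}

We fix this system for the rest of the paper.

\section{The logic of a program}\label{s:log}

With each program $\Pi$ we associate a finitely axiomatized logic $\Lambda_\Pi$. A \emph{generator} of $V$ is a tuple consisting of one letter on one stack. The signature of $\Lambda_\Pi$ consists of $\Delta$, of $S,T,W,N$, and of two modalities for each generator $g$: the \emph{shift} $x\mapsto x^g$, and $\iota_g$. For each $v\in V$ fix a decomposition $v=g_1\cdots g_n$ and put
\[
x^v=(\cdots(x^{g_1})\cdots)^{g_n},\qquad \iota_v=\iota_{g_1}\cdots\iota_{g_n},\qquad O[v]x=(O\iota_vx)^v
\]
for $O=S,T,W,N$. In this way indexed formulas become formulas of $\Lambda_\Pi$. The axioms are as follows.
\begin{description}
\item[(A1)] The pairing axioms. The shifts are Boolean endomorphisms commuting with $\Delta$, and shifts on different stacks commute. If $g$ ranges over the generators of one stack, then $x\mapsto(x^g)_g$ is a bijection with inverse $(x_g)_g\mapsto\bigvee_g\iota_gx_g$.
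\item[(A2)] $N$ is a Boolean endomorphism; $fNx\le Nx$ for $f\in\Delta\cup\{S,T,W,N\}$; and $NfNx=fNx$ if $f$ is a shift or some $\iota_g$.
\item[(A3)] The equations of the rules.
\item[(A4)] $E[c_0^1]x=E[c_0^2]x$,\quad $W[c_0^1]x=W[c_0^2]x$,\quad $N[c_0^3]E[c_0^4]\top=\top$.
\end{description}

\begin{lemma}\label{shift}
The following hold in every $\Lambda_\Pi$-algebra.
\begin{enumerate}
\item[(a)] If $u$ ranges over all tuples whose components have prescribed lengths, then $x\mapsto(x^u)_u$ is a bijection. Hence the shifts of an element by finitely many pairwise incompatible tuples can be prescribed arbitrarily.
\item[(b)] $\phi(\vec x)^s=\phi[s](\vec x^{\,s})$ for every indexed formula $\phi$ and $s\in V$. Hence the translates of a valid indexed equation are valid. Each $N[v]$ is a Boolean endomorphism.
\item[(c)] Every indexed formula equals a disjunction of formulas
\[ \psi_0\land N[v_1]\psi_1\land\dots\land N[v_r]\psi_r, \]
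where the $v_i$ are distinct and normal, and the $\psi_i$ are indexed formulas without $N$.
\item[(d)] If $\phi(\vec x)$ is any formula and all components of $u$ are long enough, then $\phi^u$ equals an indexed formula applied to finitely many elements $x_i^w$, $w\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) follows by iterating (A1).

(b) Put $\chi_v=\iota_v\top$. By (A1) and induction on $|v|$ we have $(\iota_vx)^v=x$ and $\iota_v(x^v)=\chi_v\land x$. By (A2), the image $Z$ of $N$ is a Boolean subalgebra closed under the shifts and the $\iota_g$. In particular $\chi_v\in Z$. For $z\in Z$ and $f\in\Delta\cup\{S,T,W,N\}$ we have $f\neg z\le\neg z$, whence
\begin{equation}\label{central}
z\land fx=z\land f(z\land x).
\end{equation}
Taking $z=\chi_v$ and shifting by $v$, we obtain $(Ox)^v=O[v](x^v)$. Since $x\mapsto x^v$ is onto, it follows that $N[v]$ is an endomorphism and that $(O[v]y)^s=O[vs](y^s)$. Now use induction on $\phi$.

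(c) For $z\in Z$ we have $O[v]z=(O\iota_vz)^v\le(\iota_vz)^v=z$. So (\ref{central}) holds for all modalities of the indexed language, and therefore
\[ \theta(z)=(z\land\theta(\top))\lor(\neg z\land\theta(\bot)) \]
for every indexed formula $\theta$. Apply this to an innermost subformula $z=N[v]\psi$, which lies in $Z$, and notice that $\neg z=N[v]\neg\psi$. Repeat with $\theta(\top)$ and $\theta(\bot)$. Finally, replace the indices of $N$ by their normal forms, using (A3) and (b), and merge conjuncts with equal indices.

(d) Induction on $\phi$. We have $(O\phi)^u=O[u](\phi^u)$ and $(\phi^g)^u=\phi^{gu}$. If $u=g'u'$ with $g'$ on the same stack as $g$, then $(\iota_g\phi)^u$ is $\phi^{u'}$ for $g'=g$, and $\bot$ otherwise.
\end{proof}

Next we describe the intended behaviour of the indexed modalities other than $N$. For $Y=V$ and $Y=X$ we define an auxiliary logic $L(Y)$, also depending on $\Pi$. Its signature consists of $\Delta$ and the $S[c],T[c],W[c]$ for normal $c\in Y$. Any other index stands for its normal form. Its axioms are those of $\Ls$ together with, for each normal $c$, the following \emph{axioms at $c$}:
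\begin{enumerate}
\item all $(F_n)$ for $S[c],T[c],W[c]$;
\item if $c=\ell s$ and $\ell$ is the head of an output rule, the translates by $s$ of the two equations of this rule;
\item if $c=c_n^2s$, the equations $E[c]x=E[c_n^1s]x$ and $W[c]x=W[c_n^1s]x$.
\end{enumerate}
In cases 2 and 3 we say that $c$ \emph{depends} on the normal indices in the right-hand sides. If neither case applies, $c$ is \emph{free}. By Lemma~\ref{machine} the two cases exclude each other. In case 2 the index $c$ depends on shorter indices, and in case 3 on a free one. Every index whose first component begins with $\star$ is free.

A set $Y_0$ of normal indices is \emph{saturated} if it is closed under dependence. The logic $L(Y_0)$ is obtained by keeping only the indices in $Y_0$ and the axioms at them. Dependence has no cycles, and every finite set lies in a finite saturated one. Let $m_n\in V$ be the tuple all of whose components are $\star^n0$.

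\begin{lemma}\label{core}
\begin{enumerate}
\item[(a)] $L(Y)$ is conservative over $L(Y_0)$ for saturated $Y_0$, and in particular over $\Ls$.
\item[(b)] If $L$ is decidable, then $L(V)$ is decidable, uniformly in $\Pi$.
\item[(c)] Let $\phi(p_1,\dots,p_l)$ be consistent in $L(Y)$ and have its indices in a saturated set $Y_0$. If $z_1,\dots,z_l$ are distinct free indices outside $Y_0$, then $\phi(E[z_1]\top,\dots,E[z_l]\top)$ is consistent in $L(Y)$.
\item[(d)] Let $n\ge1$ and $s\in X$. Then $v\in V$ is normal iff $vm_ns$ is, and $\phi$ is consistent in $L(V)$ iff $\phi[m_ns]$ is consistent in $L(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A derivation takes place in $L(Y_1)$ for some finite saturated $Y_1$. Pass from $Y_0\cap Y_1$ to $Y_1$ by adding one index at a time, each after those on which it depends. Every step is an instance of Lemma~\ref{factor}, since $W[c]$ supports $E[c]$ for the earlier indices $c$ and the clauses defining $\tau^\circ$ preserve supports.

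(b) Given a formula, compute the least saturated set containing its indices. This is possible because $|c_n^j|\ge n$. Then apply (a) and Lemma~\ref{factor}.

(c) In the Lindenbaum algebra of $L(Y_0)$ put $S[z_i]x=p_i\land x$ and $T[z_i]x=W[z_i]x=\bot$. The axioms at $z_i$ hold, and $E[z_i]\top=p_i$. Apply (a) to $Y_0\cup\{z_1,\dots,z_l\}$.

(d) The map $v\mapsto vm_ns$ is injective. A wall-free tuple, such as a head or some $c_i^j$, is a prefix of $vm_ns$ iff it is a prefix of $v$. Hence this map commutes with taking normal forms and identifies $L(V)$ with $L(Y_0)$ for a saturated $Y_0\subseteq X$. Apply (a).
\end{proof}

\section{Post complete extensions}

\begin{proposition}\label{main}
If $L$ is r.e., then $\Ls$ is a fragment of $\Lambda_\Pi$ for some program $\Pi$. If $L$ is decidable, then $\Pi$ can be chosen so that $\Lambda_\Pi$ is also Post complete.
\end{proposition}

To obtain Post completeness we make an instance of each consistent formula provably true under some $N[v]$. A \emph{condition} is a pair $(v,a)$, where $v\in V$ is its \emph{address} and $a$ is a closed indexed formula without $N$. It stands for the equation $N[v]a=\top$. For a set $\Theta$ of conditions and a normal $c$ in $V$ or $X$, put
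\[ \Theta(c)=\bigwedge\{a[s]: (v,a)\in\Theta,\ c=vs\}. \]
All such conjunctions below are finite, since only finitely many conditions have addresses of any given length. We begin with the set $\Theta$ of \emph{initial conditions} $(c_n^3,E[c_n^4]\top)$, $n\ge0$.

If $L$ is decidable, we enlarge $\Theta$ in stages. A \emph{task} is a finite list $(v_0,\psi_0),\dots,(v_r,\psi_r)$, where the $v_i\in V$ are distinct and normal and the $\psi_i(\vec p)$ are formulas of $L(V)$. Enumerate the tasks effectively so that each occurs infinitely often. At each stage we test whether every formula $\psi_i\land\Theta(v_i)$ of the current task is consistent in $L(V)$. If not, we do nothing. If so, we proceed as follows.
\begin{enumerate}
\item Choose free indices $\vec z$ as in Lemma~\ref{core}(c), the same for all these formulas, and put $\psi_i'=\psi_i(E[z_1]\top,\dots,E[z_l]\top)$. Then each $\psi_i'\land\Theta(v_i)$ is consistent.
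\item Choose $n$ greater than the number of the stage, than all $|v_i|$, and than the lengths of all addresses added so far. Add the conditions $(v_im_n,\psi_i'[m_n])$, $i\le r$.
\end{enumerate}
By Lemma~\ref{core}(b), this construction is effective uniformly in $\Pi$, whatever $\Pi$ prints.

Now consider the following items:
\begin{itemize}
\item $(t_1,t_2,\varepsilon,\top)$, where $t_1,t_2$ are obtained by Lemma~\ref{pos} from a theorem of $\Ls$ or from an axiom $(F_n)$ for $S[\varepsilon],T[\varepsilon],W[\varepsilon]$;
\item $(\top,\top,v,a)$, where $(v,a)$ is an added condition and $a$ is written without negation.
\end{itemize}
A program printing exactly their codes can be computed from $\Pi$. By the recursion theorem, we can fix $\Pi$ that itself prints exactly these codes. If $L$ is only assumed to be r.e., no conditions are added and $\Pi$ just prints the items of the first kind. From now on $\Theta$ is the final set of conditions and $\Lambda=\Lambda_\Pi$. The proposition follows from the next three lemmas.

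\begin{lemma}\label{derive}
Every $\Lambda$-algebra validates $L(V)$, and satisfies $N[v]\Theta(v)=\top$ for all normal $v\in V$.
\end{lemma}

\begin{proof}
By Lemma~\ref{shift}(b), all translates of valid indexed equations are valid. Translating (A4) by $u_n$ gives $E[c_n^1]=E[c_n^2]$, $W[c_n^1]=W[c_n^2]$, and the equations of the initial conditions. Translating it by a tuple that delivers $(t_1,t_2,v,t_4)$ gives $t_1=t_2$ and $N[v]t_4(\top)=\top$. By Lemmas \ref{machine}(iii) and \ref{pos} we obtain $\Ls$, the axioms $(F_n)$ at $\varepsilon$, and the equations of the added conditions. The lemma follows by taking translates of all these and of (A3).
\end{proof}

\begin{lemma}
$\Lambda$ is conservative over $\Ls$.
\end{lemma}

\begin{proof}
We first show by induction on the stages that $\Theta(c)$ is consistent in $L(X)$ for every normal $c\in X$. At most one initial condition applies to $c$. If one does, then $c=c_n^3s$ and $c_n^4s$ is free, so $E[c_n^4s]\top$ is consistent by Lemma~\ref{core}(c).

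For the induction step we observe that
\begin{equation}\label{incomp}
\text{$vm_n$ and $v'm_n$ are incompatible if $v\ne v'$ and $|v|,|v'|<n$.}
\end{equation}
Indeed, take a component in which $v$ and $v'$ differ. If the two words have equal length, the claim is clear. Otherwise the final $0$ after the shorter word stands opposite a $\star$.

Hence the new conditions only affect indices $c=v_im_ns$, and $c$ determines $i$ and $s$. An earlier address is either wall-free, or shorter than $n$ with all components ending in $0$. In both cases it is a prefix of $c$ only if it is a prefix of $v_i$. So the new $\Theta(c)$ is the translate by $m_ns$ of the conjunction of $\psi_i'$ and the old $\Theta(v_i)$. It is consistent by Lemma~\ref{core}(d).

Let $A$ be the Lindenbaum algebra of $L(X)$. For normal $c\in X$ choose a Boolean homomorphism $N[c]\colon A\to\{\bot,\top\}$ sending $\Theta(c)$ to $\top$; for other $c$ use the normal form. On the power $A^X$ let $\Delta$ act coordinatewise, and put
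\[
(Ox)(c)=O[c](x(c)),\qquad x^g(c)=x(gc),\qquad(\iota_gx)(gc)=x(c),
\]
with $(\iota_gx)(c)=\bot$ if $g$ is not a prefix of $c$. Axioms (A1) clearly hold. So do (A2), because all coordinates of $Nx$ are $\bot$ or $\top$. At the coordinate $s$ the term $O[v]$ acts as $O[vs]$, and this gives (A3).

We check (A4) at the coordinate $s$ using Lemma~\ref{machine}(iv). If $s=u_ns'$ with all $c_n^js'$ terminal, the first two equations are axioms of $L(X)$ at $c_n^2s'$, and the third follows from an initial condition. Suppose $s=us'$, where $u$ delivers a printed item $(t_1,t_2,v,t_4)$. We need
\[ t_1[s']=t_2[s'],\qquad t_1^\circ[s']=t_2^\circ[s'],\qquad N[vs']\,t_4[s'](\top)=\top \]
in $A$. For an item of the first kind this follows from Lemma~\ref{pos}, since $A$ validates $\Ls$ and all $(F_n)$ at $s'$. For an item of the second kind, $vs'$ is normal by Lemma~\ref{core}(d), and $t_4[s']$ is a conjunct of $\Theta(vs')$.

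Thus $A^X$ is a $\Lambda$-algebra. By Lemma~\ref{core}(a) it refutes every $\Delta$-formula outside $\Ls$, and $\Ls\subseteq\Lambda$ by Lemma~\ref{derive}.
\end{proof}

\begin{lemma}
If $L$ is decidable, then $\Lambda$ is Post complete.
\end{lemma}

\begin{proof}
We work in the Lindenbaum algebra of $\Lambda$. Let $\phi(\vec x)\ne\bot$. We must show that $\Lambda+\neg\phi$ is inconsistent. By Lemma~\ref{shift}(a,c,d), there is $u\in V$ such that
\begin{equation}\label{disj}
\bot\ne\psi_0\land N[v_1]\psi_1\land\dots\land N[v_r]\psi_r\le\phi(\vec x)^u .
\end{equation}
Here the $v_i$ are distinct and normal, and the $\psi_i(p_1,\dots,p_l)$ are formulas of $L(V)$ in which each $p_j$ stands for a shift $x^{w}$ of a variable. Distinct $p_j$ correspond to distinct pairs $(x,w)$.

Let $v_0=(\star^h,\text{empty},\dots,\text{empty})$ with $h\ge1$ be different from $v_1,\dots,v_r$. It is normal and $\Theta(v_0)=\top$. By (\ref{disj}) and Lemma~\ref{derive}, each $\psi_i\land\Theta(v_i)$ takes a nonzero value in an $L(V)$-algebra. So the task $(v_0,\psi_0),\dots,(v_r,\psi_r)$ passes the test whenever it is considered. Take a stage at which it is considered and $n$ exceeds all the lengths $|w|$. Let $m=m_n$ and $\vec z$ be the data chosen there. Then $N[v_im]\psi_i'[m]=\top$ for all $i\le r$.

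By (\ref{incomp}) and Lemma~\ref{shift}(a), we can assign to each variable $x$ an element $b$ such that $b^{wm}=E[z_jm]\top$ whenever $p_j$ stands for $x^w$. Substitute $\vec b$ for $\vec x$ in the second relation of (\ref{disj}) and shift by $m$. By Lemma~\ref{shift}(b) this gives $\psi_0'[m]\le\phi(\vec b)^{um}$. Therefore
\[ N[v_0m]\bigl(\phi(\vec b)^{um}\bigr)=\top . \]
In $\Lambda+\neg\phi$ the left-hand side equals $\bot$.
\end{proof}

\section{The number of modalities}\label{s:num}

Let $\Lambda$ be a logic given by Proposition~\ref{main}. Suppose $\Xi$ is a finite set of diamonds of $\Lambda$ from which all its modalities are definable. Taking the members of $\Xi$ as primitive, we obtain a logic term equivalent to $\Lambda$. It is finitely axiomatizable, and it is Post complete if $\Lambda$ is. If $\Sigma\subseteq\Xi$, it has $L$ as a fragment.

Let $f_1,\dots,f_n$ be all the modalities of $\Lambda$, and put $r=n+3$. Iterated pairing identifies each $\Lambda$-algebra $B$ with $B^r$, in such a way that the Boolean operations and $\Sigma$ act coordinatewise. Unary terms then correspond exactly to $r$-tuples of terms in $x_1,\dots,x_r$. Let $e_j$ have $\top$ in coordinate $j$ and $\bot$ elsewhere. The \emph{move} $i\to j$ is the map that puts $x_i$ in coordinate $j$ and $\bot$ elsewhere.

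\begin{lemma}\label{matrix}
Suppose $\Xi$ defines all $e_j$, all moves, and for each $f_l$ a map putting $f_lx_i$ in coordinate $j$ and $\bot$ elsewhere, for some $i,j$. Then $\Xi$ defines all modalities of $\Lambda$.
\end{lemma}

\begin{proof}
By induction on a term $t(x_1,\dots,x_r)$, the map putting $t$ in any given coordinate $j$ is definable; negation is taken relative to $e_j$. Every unary term is a join of $r$ such maps.
\end{proof}

For a diamond $\bd$, we call $x\mapsto e_j\land\bd(e_i\land x)$ its \emph{block} $i\to j$. We abbreviate $f_1x_3\lor\dots\lor f_nx_{r-1}$ by $Gx$.

\begin{proof}[Proof of Theorems \ref{hig} and \ref{bh}]
\emph{Two modalities.} Put
\[ \bd x=(x_2,\ x_3,\ \dots,\ x_r,\ x_1\lor Gx) \]
and let $\Xi$ consist of $\Sigma$, $\bd$ and the constant $e_r$. Then $e_j=\bd e_{j+1}\land\neg e_r$ for $j<r$. The blocks of $\bd$ provide the moves $j+1\to j$ and $1\to r$, hence all moves, and also all the $f_l$. Lemma~\ref{matrix} applies.

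\emph{One modality in Theorem~\ref{hig}.} Let $\Sigma=\{\Diamond\}$, and let $\Lambda_1$ be the logic just obtained, in the signature $\Diamond,\bd,e_r$. By Makinson's theorem, $L$ follows from the equation $\Diamond x=\tau$, where $\tau$ is $x$ or $\bot$. Take a new modality $H$ and write $a$ for $H\top$. Let $\Lambda_2$ be the logic in $\Diamond,H$ with the axioms
\[ \Diamond a\le a,\qquad\Diamond\neg a\le\neg a,\qquad\neg a\land\Diamond x=\neg a\land\tau, \]
and finitely many axioms saying that the elements below $a$ form a $\Lambda_1$-algebra when $\bd$ is read as $H$ and $e_r$ as $H\neg a$. The $\Diamond$-reduct of a $\Lambda_2$-algebra is a product of two $L$-algebras, so $L\subseteq\Lambda_2$. Conversely, if $B$ is a $\Lambda_1$-algebra, then $B\times\{\bot,\top\}$ with
\[ \Diamond(x,i)=(\Diamond x,\tau(i)),\qquad H(x,i)=(\bd x\lor(e_r\land i),\bot) \]
is a $\Lambda_2$-algebra, since $\bd\top=\top$. Hence $L$ is a fragment of $\Lambda_2$.

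\emph{One modality in Theorem~\ref{bh}.} Suppose that in a finite frame for $L$ a point $w$ sees a point $w'\ne w$ by the relation of $\Diamond\in\Sigma$. Expand this frame by a constant $\delta$ true only at $w$, and by a modality $h$ whose only edge leads from $w'$ to $w$. Let $L_1$ be the intersection of its logic with the extension of $L$ by $\delta=\bot$ and $hx=\bot$. Then $L_1$ is decidable and conservative over $L$. In $L_1$ we have $\delta\ne\bot$ and
\begin{equation}\label{enter}
y=(\neg\delta\land y)\lor(\delta\land\Diamond(\neg\delta\land hy)).
\end{equation}
Let $\Lambda$ be obtained from $L_1$ by Proposition~\ref{main}. Since $\Lambda+\neg\delta$ is inconsistent and $\delta$ is closed, the deduction theorem gives a diamond $u$ with $u\delta=\top$, namely a disjunction of compositions of modalities. Put
\[
\bd x=\bigl(\neg\delta\land x_2,\ x_3,\ \dots,\ x_r,\ g(x_1)\lor(\delta\land x_2)\lor Gx\bigr),
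\]
where $g(y)=y\lor(\neg\delta\land u(\delta\land y))$, and let $\Xi=\Sigma\cup\{\bd\}$.

We have $\neg\bd\top=(\delta,\bot,\dots,\bot)$ and $\bd\neg\bd\top=e_r$. Then $e_{r-1},\dots,e_2$ are defined as before, and $e_1$ is the complement of the others. So all blocks are definable. The block $2\to r$ defines $\delta$ in coordinate $r$. Since $y=(\delta\land g(y))\lor g(\neg\delta\land y)$, the block $1\to r$ yields the move $1\to r$. The move $2\to r$ is the join of the block $2\to r$ and of the block $2\to1$ followed by the move $1\to r$.

With the blocks $j+1\to j$ we now have all moves into the coordinates $2,\dots,r$. As in Lemma~\ref{matrix}, every term can therefore be evaluated in coordinate $2$. Using the block $2\to1$, we can put $\neg\delta\land x_2$ and $\neg\delta\land hx_2$ in coordinate $1$. As $\Diamond$ acts coordinatewise, (\ref{enter}) gives the move $2\to1$, and Lemma~\ref{matrix} applies.
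\end{proof}

\section{Maximal modal companions}

Recall from \cite{Bek} that \emph{strictly positive} formulas are built from variables and $\top$ by $\land$ and the diamond modalities. A logic is a \emph{modal companion} of a strictly positive logic $P$ in the same signature if the implications between strictly positive formulas that it proves are exactly those of $P$. The basic strictly positive logic $\Kp$ has $\bK$ as its least companion. A Post complete companion is obviously maximal.

\begin{theorem}\label{comp}
Let $\Sigma_0=\{a_1,\dots,a_d\}$ with $d\ge2$, and let $L$ be any consistent decidable logic. Then $\Kp$ in the signature $\Sigma_0$ has a finitely axiomatizable Post complete modal companion in which $L$ is faithfully interpreted by substituting diamonds for its modalities.
\end{theorem}

\begin{proof}
Let $L_0$ be the fusion of $L$ with the logic $\bK$ in the signature $\Sigma_0$ extended by a constant $c$, the two signatures being disjoint. The fusion of two consistent decidable logics is conservative over both \cite{Tho80} and decidable \cite{Wol}. Let $\Lambda$ be obtained from $L_0$ by Proposition~\ref{main}. In the notation of Section~\ref{s:num}, put
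\begin{align*}
a_1'x&=(a_1x_1\lor(c\land x_2),\ x_3,\ x_4,\ \dots,\ x_r,\ x_1\lor Gx),\\
a_2'x&=(a_2x_1\lor(\neg c\land x_2),\ x_3,\ \bot,\ \dots,\ \bot),\\
a_i'x&=(a_ix_1,\ \bot,\ \dots,\ \bot)\qquad(i>2).
\end{align*}
Write $\bd x=a_1'x\lor a_2'x$ and $b=a_1'\top\land a_2'\top$. Then
\[ e_2=b\land\neg\bd b,\qquad e_1=\bd e_2,\qquad e_r=\bd e_1\land\neg e_1, \]
and $e_j=\bd e_{j+1}\land\neg e_r$ for $2<j<r$. The blocks of $\bd$ provide all moves and all $f_l$. By Lemma~\ref{matrix}, the logic $\Lambda^*$ of $a_1',\dots,a_d'$ is term equivalent to $\Lambda$. So it is finitely axiomatizable and Post complete, and it interprets $L$ faithfully.

We regard $\Lambda^*$ as a logic in the signature $\Sigma_0$. It contains $\bK$. It remains to show that if $A,B$ are strictly positive and $\Lambda^*\vdash A\to B$, then $\bK\vdash A\to B$. Let $B^\dagger$ be obtained from $B$ by recursively replacing $a_1C$ by $a_1C\lor c$, and $a_2C$ by $a_2C\lor\neg c$. When $A$ and $B$ are evaluated using the $a_i'$, the first coordinate of $A$ is at least $A$, and that of $B$ is at most $B^\dagger$, both applied to the first coordinates of the variables. Hence $\Lambda\vdash A\to B^\dagger$. By conservativity, this implication holds in all Kripke models, for every interpretation of $c$.

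Suppose $A\land\neg B$ holds at the root of a tree model. We label some nodes with formulas false at them, beginning with $B$ at the root. At a labelled node choose a false conjunct of its label. If it is a variable, we stop. If it is $a_iC$, we label all $a_i$-successors with $C$, and make $c$ false at the node if $i=1$ and true otherwise. Elsewhere $c$ is arbitrary. Each node receives at most one label, so $c$ is well defined. By induction on $C$, the formula $C^\dagger$ is false at every node labelled $C$. So $A\to B^\dagger$ fails at the root, a contradiction.
\end{proof}

\begin{corollary}
In every finite signature with at least two modalities, $\Kp$ has infinitely many finitely axiomatizable Post complete, hence maximal, modal companions. All of them are decidable, but no computable function bounds the time complexity of them all.
\end{corollary}

\begin{proof}
Let $J\subseteq\omega$ be decidable. Consider the frames on $\omega$ with the successor relation and a constant whose sequence of truth values has no factor $10^n1$ with $n\in J$. Their logic $L$ is decidable, because every finite word without such factors can be continued by zeros. The formula describing $10^n1$ is inconsistent in $L$ iff $n\in J$. By Theorem~\ref{comp}, $J$ reduces in exponential time to one of the companions in question. Since $J$ was arbitrary, the time hierarchy theorem excludes a common bound. In particular, there are infinitely many of them.
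\end{proof}

Earlier work on the problems of \cite{Bek} concerned the existence of companions and of greatest companions. Kikot et al.\ \cite{KKTWZ} proved that the former is undecidable, and Svyatlovskiy \cite{Svy} showed that $\mathbf{K4}^+$ has no greatest companion. Theorem~\ref{comp} says nothing about the unimodal case, where no companion of $\Kp$ is Post complete. Continuum many Post complete bimodal logics were constructed by Williamson \cite{Wil}. The use of rewriting systems as polymodal axioms goes back to Shehtman and Chagrov (see \cite{CS}).

Outside group theory, the closest predecessors of Theorems \ref{hig} and \ref{bh} concern first-order theories and data types. Kleene \cite{Kle} and Craig and Vaught \cite{CV} axiomatized recursive theories finitely using additional predicates, and the idea of an interpreter comes from there. Bergstra and Tucker \cite{BT} characterized computable data types by finite equational specifications that are both initial and final. Bergstra and Heering \cite{BHe} treated equations with variables, using hidden sorts and functions. In these results the auxiliary symbols are unrestricted, whereas ours must be unary normal operators on the same algebra.

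Several of our tools are borrowed. The pairing is that of J\'onsson and Tarski \cite{JT}. Writing a monotone operator as a diamond followed by a box is due to Gasquet and Herzig \cite{GH} and Kracht and Wolter \cite{KW}; what Lemma~\ref{factor} adds is that the axioms $(F_n)$ make this possible over an arbitrary logic without loss of decidability. The cyclic coding in Section~\ref{s:num} is a variant of Thomason's simulation of several modalities by one (see \cite{KW}). We leave two questions open.

\begin{description}
\item[Problem 1.] Does one additional modality suffice in Theorem~\ref{bh} for every consistent decidable logic?
\item[Problem 2.] If a consistent logic is decidable and Kripke complete, can its extension in Theorem~\ref{bh} be chosen Kripke complete?
\end{description}

\end{document}
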